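\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title{The exact order of the power loss of sequential tests in curved statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far sequential sampling can remove the loss of power caused by the curvature of a statistical model.
The null hypothesis is simple, and the loss is the largest gap between the power function and the Neyman-Pearson envelope.
In every smooth model satisfying an exponential moment condition, we construct tests with expected sample size $n+o(1)$ whose loss is smaller than every power of $1/n$.
We then find the order of the least loss among all tests taking between $n$ and $(1+\delta)n$ observations.
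It is $\exp\{-\Theta(n^{1/4}\sqrt{\log n})\}$ when the model is not exponential umbilic at the null point.
It is $\exp\{-\Theta(n^{1/3})\}$ when the model is umbilic there and satisfies a continuity condition, as the von Mises-Fisher, hyperboloid and Cauchy models do.
\end{abstract}

\section{Introduction}

A sequential test may take further observations when the sample in hand does not settle the decision.
It is natural to ask whether this freedom restores the uniform optimality that tests enjoy in exponential families.
In a one-parameter exponential family a single test is most powerful against all one-sided alternatives. For fixed sample sizes this property essentially characterizes such families (Pfanzagl (1968)).
In a curved model a test based on $n$ observations falls short of the envelope power function by a term of order $1/n$, which is governed by the square of the exponential curvature (Efron (1975), Kumon and Amari (1983)).

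Takeuchi and Akahira (1988) found that a stopping rule can remove the corresponding term in the estimation of a scalar parameter.
Okamoto, Amari and Takeuchi (1991) treated vector parameters by conformal geometry.
Kumon, Takemura and Takeuchi (2011) developed this geometry and brought out the role of exponential umbilic ($e$-umbilic) models.
They closed with the expectation that exponential families and dual quadric hypersurfaces admit sequential tests free of power loss.
Kumon, Takemura and Takeuchi (2014) confirmed this at the third order, that is, for the term of order $1/n$, in totally $e$-umbilic curved exponential families.

That result leaves open whether umbilicity is needed, whether the loss merely moves to the next power of $n$, and whether it can vanish.
We answer these questions.
First, the loss can be removed to all orders in every model considered here, at the price of $o(1)$ additional observations on the average.
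Second, the least loss $\mathcal L_n$ over all tests with $n\le\tau\le(1+\delta)n$ observations satisfies
\begin{align*}
-\log \mathcal L_n\asymp
\begin{cases}
n^{1/3} & \text{if the null point is $e$-umbilic},\\
n^{1/4}(\log n)^{1/2} & \text{otherwise}.
\end{cases}
\end{align*}
In the first line the lower bound on $\mathcal L_n$ assumes a continuity condition, which excludes full exponential families.
Thus umbilicity is irrelevant at every finite order, but it determines the true size of the loss.

Our test continues sampling until the Neyman-Pearson tests against all nearby alternatives agree.
The region where they disagree is approximately a thin double wedge, and the two rates come from the probability that a random walk passes through its apex.
The wedge resembles the continuation regions of Anderson (1960) and Lorden (1976), which were designed to reduce the sample size.
Measuring time by observed information is an idea of Grambsch (1983) and of the works on sequential estimation cited above.
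The passage is estimated by the block method of Mogul'skii (1974).

Below, known tools are called propositions and new results are called theorems.
Section 2 formulates the problem and collects the tools.
Section 3 expands the likelihood ratio averaged over a sphere.
Section 4 constructs the test, and Section 5 proves the matching lower bounds.
Section 6 treats examples, and Section 7 discusses what remains open.

\section{Preliminaries}

Let $X_1,X_2,\dots$ be independent with a positive density $f(x,\theta)$, $\theta\in\mathbb R^m$. The null hypothesis is $\theta=0$.
Put $l(x,\theta)=\log\{f(x,\theta)/f(x,0)\}$. We assume the following throughout.

(i)\ The function $l(x,\cdot)$ is smooth on a closed ball around $0$. For each $j$ there is $t>0$ with $E_0\exp(t\|l(X,\cdot)\|_{C^j})<\infty$.

(ii)\ The Fisher information at $0$ is nonsingular.

These conditions hold in every curved exponential family.
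By the Morse lemma there are coordinates in which
\begin{align}
\label{eq:morse}
E_0\,l(X,\theta)=-|\theta|^2/2,\qquad |\theta|\le r_0,
\end{align}
and we fix any such system.
The spheres $|\theta|=r$ are then Kullback-Leibler spheres. This family of spheres is unchanged by a stopping rule $\tau$, which multiplies (\ref{eq:morse}) by $E_0\tau$.

Write $U=\partial l(X,0)$ and $B=I+\partial^2l(X,0)$. Under $P_0$ both are centered and $U$ has covariance $I$.
We take $r_0$ so small that, uniformly in $|\theta|\le r_0$, the vector $U$ has an exponential moment and a nonsingular covariance under $P_\theta$, and $|E_\theta U|\ge|\theta|/2$.
Linear regression on $U$ under $P_0$ gives
\begin{align*}
B=\Gamma U+H,
\end{align*}
where $H$ is uncorrelated with $U$.
The coefficient $\Gamma$ is the exponential connection. The random matrix $H$ represents the exponential Euler-Schouten curvature and transforms as a tensor.
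The null point is \textit{$e$-umbilic} when $H=hI$ almost surely for a scalar $h=h(X)$. This is always so when $m=1$.

Let $\varpi$ be the uniform distribution on the unit sphere. When $m=1$ we also allow the point mass at $1$, which gives the one-sided problem. Put
\begin{align*}
W_k(\theta)=\sum_{i\le k}\{l(X_i,\theta)+|\theta|^2/2\},\qquad
\Lambda_k(r)=\log\int e^{W_k(ru)}\varpi(du)-\frac{kr^2}{2}.
\end{align*}
A sequential test is a pair $(\tau,\varphi)$ of a bounded stopping time and a critical function of the stopped sample. Randomization is allowed.
Its power at distance $r$ is
\begin{align*}
P_\varphi(r)=\int E_{ru}[\varphi]\,\varpi(du)=E_0[\varphi\, e^{\Lambda_\tau(r)}].
\end{align*}
We fix a level $0<\alpha<1/2$.

\begin{definition}
Let $P^*_\tau(r)$ be the largest power at $r$ among level $\alpha$ tests with stopping time $\tau$.
The power loss of $(\tau,\varphi)$ is
\begin{align*}
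\Delta P(\tau,\varphi)=\sup_{0<r\le r_0}\{P_\tau^*(r)-P_\varphi(r)\}.
\end{align*}
For a fixed $\delta>0$, $\mathcal L_n$ is the infimum of $\Delta P$ over all level $\alpha$ tests with $n\le\tau\le(1+\delta)n$.
\end{definition}

Since $\tau\ge n$, the function $P^*_\tau$ is at least the envelope for $n$ observations.

We write $S_k,B_k,H_k$ for the partial sums of $U,B,H$, and $Z_k=(S_k,H_k)$.
Let $s(y)=|y|$, $s_k=s(S_k)$ and $e_k=S_k/s_k$. In the one-sided problem let $s(y)=y$ and $e_k=1$ instead.
Let $a>0$ be the upper $\alpha$-point of the limiting null distribution of $s_n/\sqrt n$.
The trace-free part of a matrix $B$ is $\mathring B$.
The norm $\|W\|$ is the largest operator norm of the first three derivatives of $W$ on $|\theta|\le r_0$.
The letters $c,C$ denote positive constants independent of $n$ and of the test, and $n$ is always large.

We use Bernstein's inequality in Hilbert space (Pinelis (1994)) and the multivariate Berry-Esseen theorem (see Bentkus (2003)).

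\begin{proposition}
Let $\xi_i$ be independent, identically distributed and centered in a separable Hilbert space, with $Ee^{t|\xi_1|}\le K$. There is $c=c(t,K)>0$ such that
\begin{align*}
P\Big(\max_{k\le j}|\xi_1+\dots+\xi_k|\ge y\Big)\le2\exp\{-c\min(y^2/j,\,y)\}.
\end{align*}
\end{proposition}

\begin{proposition}
Consider the sum of $j$ independent copies of a vector in $\mathbb R^m$ with nonsingular covariance and standardized third absolute moment $\beta_3$.
On convex sets its distribution differs by at most $C_m\beta_3/\sqrt j$ from the normal distribution with the same mean and covariance.
\end{proposition}

Proposition 2.1, applied in a Sobolev space embedded in $C^3$, gives
\begin{align}
\label{eq:bern}
P_0\Big(\max_{k\le2n}\|W_k\|>y\sqrt n\Big)\le2e^{-cy^2},\qquad 0<y\le\sqrt n.
\end{align}
The standard normal measure of a spherical shell is at most a constant times its width. Hence Proposition 2.2 gives, uniformly in $\theta$, $y$, $b$ and $w\ge1$,
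\begin{align}
\label{eq:shell}
&P_\theta(|s(y+S_j)-b|\le w)\le Cw/\sqrt j,\\
\label{eq:stay}
&P_\theta(|s(y+S_i)-b|\le w\ \text{for all}\ 1\le i\le j)\le2e^{-cj/w^2}.
\end{align}
The second bound follows by applying the first to successive blocks of length $\lceil 4C^2w^2\rceil$.

For the opposite direction we need a version of the small deviation estimate of Mogul'skii (1974), and we include its proof.
Let $v(x)$ be bounded with $E_0v=0$ and $E_0[vU]=0$.
Put $H^0=E_0[vH]$, and let $Q_t$ be the law under which each observation has density $1+tv$ with respect to $P_0$.
Let $\mathcal H$ be the linear span of the support of $H$.

\begin{proposition}
For any $\eta,C_0>0$ there are $\underline w,t_0,C>0$ with the following property.
Let $|t|\le t_0$ and $H'\in\mathcal H$, and let $y_k\in\mathbb R^m$ and $w_k\ge\underline w$ $(j\le k\le j')$ satisfy
\begin{align}
\label{eq:slow}
|y_{k+1}-y_k|+|w_{k+1}-w_k|\le C_0/w_k.
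\end{align}
Put $\bar Z_k=(y_k,H'+ktH^0)$. Given a past with $|Z_j-\bar Z_j|\le\eta w_j/4$, the $Q_t$-probability that $|Z_k-\bar Z_k|\le\eta w_k$ for all $j\le k\le j'$ is at least $\exp(-C-C\sum_k w_k^{-2})$.
\end{proposition}

\begin{proof}
By (\ref{eq:slow}) the increments of $w_k^2$ are bounded.
Divide time into blocks, giving length $\lfloor cw^2\rfloor$ to a block that starts with $w_k=w$. For small $c$ we have $w/2\le w_k\le2w$ in the block.
There are at most $1+C\sum w_k^{-2}$ blocks.

Suppose that a block starts with $|Z_k-\bar Z_k|\le\eta w/4$.
We require $Z_k-\bar Z_k$ to stay within $\eta w/8$ of the linear path from its initial value to zero.
Then the stated bound holds in the block, and the next block starts in the same condition.

After Brownian scaling, this asks the centered walk to stay near a path with a bounded Lipschitz constant. Such paths form a compact set.
As $w\to\infty$ and $t\to0$, the scaled walk converges to a nondegenerate Brownian motion in $\mathbb R^m\times\mathcal H$.
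So each requirement has conditional probability bounded away from zero.
\end{proof}

\section{Geometry of the averaged likelihood ratio}

For a unit vector $e$ put $G(x)=\log\int e^{x\,u\cdot e}\varpi(du)$. In the one-sided problem $e=1$ and $G(x)=x$.
For $x>0$ let $\langle\cdot\rangle_x$ denote the mean under the density proportional to $e^{-x|u-e|^2/2}$ with respect to $\varpi$.
Let $u_\perp$ be the component of $u$ orthogonal to $e$.
Laplace's method and integration by parts on the sphere give
\begin{align}
\label{eq:G}
&\frac{cx}{1+x}\le G'(x)\le1,\quad G'(\infty)=1,\quad 0\le G''(x)\le\frac{C}{(1+x)^2},\\
\label{eq:vmf}
&\big\langle e^{(1+x)|u-e|^2/4}\big\rangle_x\le C,\qquad
\langle u_\perp u_\perp^{\mathrm t}\rangle_x=\frac{G'(x)}{x}(I-ee^{\mathrm t}).
\end{align}
In particular $G'(x)\asymp G'(x')$ when $x\asymp x'$.

We introduce a corrected length of the score, and the observed information in the direction of the score:
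\begin{align*}
\tilde s_k=s_k-\frac{m\,\mathring B_k[e_k,e_k]}{2s_k},\qquad J_k=k-B_k[e_k,e_k].
\end{align*}
Both are functions of the \textit{state} $(k,S_k,H_k)$.
Let $B_k^\perp$ be the component of $B_ke_k$ orthogonal to $e_k$.
For a sequence $z=z_n\to\infty$ with $z\le n^{1/6}$, put
\begin{align*}
r_*=\frac z{\sqrt n},\qquad
\omega=\begin{cases}1&\text{if the null point is $e$-umbilic},\\ z&\text{otherwise}.\end{cases}
\end{align*}
The next theorem shows that $\tilde s_k$ and $J_k$ nearly determine the whole function $\Lambda_k$.

\begin{theorem}
Fix $M$, and suppose that
\begin{align}
\label{eq:reg}
a\sqrt n/4\le s_k\le4a\sqrt n,\qquad \|W_k\|\le Mz\sqrt n.
\end{align}
Then for $0<r\le r_*$
\begin{align}
\label{eq:exp}
&\Lambda_k(r)=G(r\tilde s_k)-\frac{r^2}{2}J_k+rG'(rs_k)\,\varepsilon_k(r),\\
\label{eq:err}
&|\varepsilon_k(r)|\le C_M(1+r\sqrt n)^2\,\frac{\omega^2+z}{\sqrt n}.
\end{align}
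If $\omega=z$ and $r_*/2\le r\le r_*$, then uniformly
\begin{align}
\label{eq:err2}
\varepsilon_k(r)=\frac{r^2|B_k^\perp|^2}{2s_k}+o\Big(\frac{z^4}{\sqrt n}\Big).
\end{align}
\end{theorem}

\begin{proof}
We omit the index $k$ and put $x=rs$.
We have $|\mathring B|\le C\omega\sqrt n$, because in the umbilic case $\mathring B$ is a linear function of $S$.
Let $p(u)=\frac{r^2}{2}(\mathring B[u,u]-\mathring B[e,e])$. Taylor's formula gives
\begin{align*}
\Lambda(r)=G(x)-\frac{r^2}{2}J+\log\langle e^{p}\rangle_x+O(r^3z\sqrt n).
\end{align*}
Here $|p|\le\gamma\sqrt{1+x}\,|u-e|$, where $\gamma=r^2|\mathring B|/\sqrt{1+x}=O(z^{5/2}/\sqrt n)\to0$.
By (\ref{eq:vmf}),
\begin{align*}
\log\langle e^p\rangle_x=\langle p\rangle_x+\tfrac12\mathrm{Var}_x\,p+O(\gamma^3),\qquad \mathrm{Var}_x\,p=O(\gamma^2).
\end{align*}
Since $\mathring B$ has trace zero, (\ref{eq:vmf}) also gives
\begin{align*}
\langle p\rangle_x=-\frac{r^2}{2}\,\frac{mG'(x)}{x}\,\mathring B[e,e]=rG'(x)(\tilde s-s).
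\end{align*}
As $\tilde s-s=O(\omega)$, we get $G(x)+\langle p\rangle_x=G(r\tilde s)+O(r^2\omega^2/(1+x)^2)$.

Divide the three errors $r^3z\sqrt n$, $\gamma^2$ and $r^2\omega^2/(1+x)^2$ by $rG'(x)\ge cr^2\sqrt n/(1+x)$.
The results are $O(rz(1+x))$, $O(r^2\omega^2\sqrt n)$ and $O(\omega^2/\sqrt n)$, which proves (\ref{eq:err}).

For (\ref{eq:err2}), write $p=r^2B^\perp\cdot u_\perp+O(r^2|\mathring B||u-e|^2)$. Then
\begin{align*}
\mathrm{Var}_x\,p=r^4|B^\perp|^2G'(x)/x+O(\gamma^2/\sqrt x),
\end{align*}
and $x\asymp z\to\infty$. The first term yields the main term of (\ref{eq:err2}), and all other contributions are $o(z^4/\sqrt n)$.
\end{proof}

We also record how the two statistics vary.
For two states with $s,s'\asymp\sqrt n$ and $|\mathring B|,|\mathring B'|\le C\omega\sqrt n$, we have $|e-e'|\le C|S-S'|/\sqrt n$. Therefore
\begin{align}
\label{eq:lip}
|J-J'|\le|k-k'|+C\omega|Z-Z'|,\qquad
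|(\tilde s-s)-(\tilde s'-s')|\le\frac{C\omega}{\sqrt n}|Z-Z'|.
\end{align}

\section{Sequential test with exponentially small power loss}

Put
\begin{align*}
\rho_n=\begin{cases}n^{1/3}&\text{if the null point is $e$-umbilic},\\ n^{1/4}(\log n)^{1/2}&\text{otherwise}.\end{cases}
\end{align*}

\begin{theorem}
Let $z\to\infty$ with $z^2\le\rho_n$. There are tests $(\tau,\varphi)$ of size exactly $\alpha$ such that
\begin{align*}
\Delta P(\tau,\varphi)\le Ce^{-cz^2},\qquad n\le\tau\le n+7z\sqrt n,\qquad
\sup_{|\theta|\le r_0}E_\theta[\tau-n]\le\frac{Cz^6}{\sqrt n}.
\end{align*}
\end{theorem}

For example, $z^2=n^{1/7}$ gives in every model a loss of at most $C\exp(-cn^{1/7})$, with $E_\theta\tau=n+O(n^{-1/14})$.

\begin{proof}
We first define the test.
Put $N=n+3z\sqrt n$ and $n'=\lceil n+6z\sqrt n\rceil$. For $a\sqrt n/2\le b\le2a\sqrt n$ define the thresholds
\begin{align*}
c(r)=G(rb)-Nr^2/2.
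\end{align*}
They satisfy $c(r)\le rb-nr^2/2\le2a^2$.
We say that there is \textit{agreement} at time $k$ if $\Lambda_k-c$ is nonnegative on all of $(0,r_*]$, or nonpositive on all of $(0,r_*]$.

Let $\mathcal G$ be the event $\max_{k\le2n}\|W_k\|\le z\sqrt n/4$. By (\ref{eq:bern}), $P_0(\mathcal G^c)\le2e^{-cz^2}$.
On $\mathcal G$, for $n\le k\le n'$,
\begin{align}
\label{eq:crude}
|\Lambda_k(r)-c(r)-G(rs_k)+G(rb)|\le Cr^2z\sqrt n.
\end{align}
Also $rG'(rb/2)\ge cr^2\sqrt n/z$ for $r\le r_*$.
So there is $C_1$ such that, on $\mathcal G$, the inequality $|s_k-b|>C_1z^2$ forces agreement with the strict sign of $s_k-b$.

Let $\tau$ be the first $k\ge n$ at which there is agreement, or $|s_k-b|>C_1z^2$, or $k=n'$.
We accept if $\Lambda_\tau\le c$ on $(0,r_*]$ and $|S_n|\le z\sqrt n/4$. Otherwise we reject.
By (\ref{eq:shell}), $P_\theta(\tau>n)\le Cz^2/\sqrt n$. By (\ref{eq:stay}), the conditional mean of $\tau-n$ is at most $Cz^4$.
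This proves the assertions on the sample size.

We next show that the event $E$, on which $\mathcal G$ holds and there is no agreement at any $k\in[n,n']$, satisfies
\begin{align}
\label{eq:pass}
P_0(E)\le e^{-cz^2}.
\end{align}
On $E$ condition (\ref{eq:reg}) holds throughout $[n,n']$.
By (\ref{eq:err}) and $z^2\le\rho_n$ we have $|\varepsilon_k(r)|\le C\sqrt\omega$.
Moreover $r/G'(rs_k)\le Cr_*$.
Since $\Lambda_k-c$ takes both signs, (\ref{eq:exp}) and the mean value theorem give
\begin{align}
\label{eq:wedge}
|\tilde s_k-b|\le C(\sqrt\omega+r_*|J_k-N|).
\end{align}
As $|J_k-k|\le z\sqrt n/4$, there is a time $j$ with $J_j\le N<J_{j+1}$ and $|j-N|\le z\sqrt n$.
We fix $j$, and sum over its at most $n$ values at the end.
Put $R_t=\max_{i\le t}|Z_{j+i}-Z_j|$. From (\ref{eq:lip}) and (\ref{eq:wedge}), for $1\le t\le2\sqrt n$,
\begin{align}
\label{eq:narrow}
|s_{j+t}-s_j|\le C(\sqrt\omega+r_*t+R_t/\lambda),\qquad \lambda=\frac1{r_*\omega}.
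\end{align}

Let $L=1+\lfloor\log_4\omega\rfloor$ and $t_{-1}=0$. For $0\le i<L$ put
\begin{align*}
t_i=4^i\lceil1/r_*\rceil,\qquad w_i=2^i\sqrt\omega.
\end{align*}
Then $\lambda w_i^2\le t_i\le2\lambda w_i^2$, $r_*t_i\le2w_i$ and $t_i\le2\sqrt n$.
The variables
\begin{align*}
\xi_i=\frac1{\lambda w_i}\max_{t_{i-1}\le t\le t_i}|Z_{j+t}-Z_{j+t_{i-1}}|
\end{align*}
are independent, and Proposition 2.1 gives $P_0(\xi_i>y)\le2e^{-c\lambda y}$ for $y\ge1$.
Hence $\sum_i\xi_i\le3L$ outside an event of probability $e^{-c\lambda L}$.

We have $R_{t_i}/(\lambda w_i)\le\sum_{i'\le i}2^{i'-i}\xi_{i'}$. So when $\sum_i\xi_i\le3L$, at least half of the indices satisfy $R_{t_i}\le12\lambda w_i$.
For each such index, (\ref{eq:narrow}) confines $s_{j+t}$ to within $Cw_i$ of $s_j$ during $t_{i-1}<t\le t_i$.
By (\ref{eq:stay}), this confinement has conditional probability at most $2e^{-c\lambda}$ given the past.
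Summing over the sets of indices and over $j$, and using $\lambda\ge n^{1/5}$, we obtain $P_0(E)\le e^{-c\lambda L}$. Finally
\begin{align*}
\lambda L\asymp\frac{\sqrt n\,(1+\log\omega)}{z\omega}\ge cz^2\qquad\text{for } z^2\le\rho_n,
\end{align*}
which proves (\ref{eq:pass}).

We now adjust the size.
With null probability tending to one, the test rejects exactly when $s_n>b$.
So its size exceeds $\alpha$ at $b=a\sqrt n/2$ and is below $\alpha$ at $b=2a\sqrt n$.
Bisection gives two values of $b$, at most $e^{-n}$ apart, whose sizes enclose $\alpha$.
A random choice between them gives size $\alpha$.

It remains to bound the loss. Let $c(r)$ belong to one of the two values. For $r\le r_*$,
\begin{align*}
P_\tau^*(r)-P_\varphi(r)\le
E_0\big[(1-\varphi)(e^{\Lambda_\tau(r)}-e^{c(r)})^++\varphi\,(e^{c(r)}-e^{\Lambda_\tau(r)})^+\big].
\end{align*}
Up to $O(e^{-n})$, the first term vanishes and the second vanishes outside $\mathcal G^c\cup E$.
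As $e^{c(r)}$ is bounded, the right side is at most $Ce^{-cz^2}$.
For $|\theta|>r_*$ we have $|E_\theta S_n|\ge z\sqrt n/2$. By Proposition 2.1 the probability of acceptance is then at most $2e^{-cz^2}$, and the theorem follows.
\end{proof}

We add two remarks.
First, the restriction to $|\theta|\le r_0$ does not affect the bound on the loss, provided some test based on $n$ observations separates $0$ from the remaining alternatives with both errors at most $e^{-cn}$. We simply reject whenever that test rejects.

Second, removal of the loss to all orders does not depend on the choice of spheres.
Take any smooth coordinates with unit Fisher information at $0$, for example geodesic ones.
Then (\ref{eq:morse}) holds up to $O(|\theta|^3)$, so (\ref{eq:crude}) remains true for $r\le r_*$, with $\mathcal G$ defined by the centered sums.
Now (\ref{eq:stay}) alone gives $P_0(E)\le2\exp(-c\sqrt n/z^3)$. Hence Theorem 4.1 holds in these coordinates for $z^2\le n^{1/5}$.

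\section{Lower bounds for the power loss}

We now show that no test does essentially better.
Fix a level $\alpha$ test with $n\le\tau\le(1+\delta)n$, and take $z=\sqrt{\rho_n}$.
Consider the three distances
\begin{align*}
r_1=n^{-1/2},\qquad r_2=r_*/2,\qquad r_3=r_*.
\end{align*}
Let $\varphi_i$ be the size $\alpha$ Neyman-Pearson test based on $\Lambda_\tau(r_i)$, and let $c_i$ be its critical value.
The usual identity for a difference of powers (cf.\ Bickel, Chibisov and van Zwet (1981)) gives
\begin{align}
\label{eq:np}
\Delta P(\tau,\varphi)\ge E_0\big[|\varphi_i-\varphi|\,|e^{\Lambda_\tau(r_i)}-e^{c_i}|\big],\qquad i=1,2,3.
\end{align}
We shall exhibit sample paths along which these tests never agree, wherever sampling stops.

We first locate the critical values.
Uniformly in $k\le2n$, under $P_0$,
\begin{align*}
\Lambda_k(r_1)=G(s_k/\sqrt n)-\frac{k}{2n}+o_p(1),\qquad
\Lambda_k(r_i)=-\frac{kr_i^2}{2}+O_p(z)\quad(i=2,3).
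\end{align*}
By Kolmogorov's inequality, $c_1$ is as close as we please to $G(a)-1/2$ when $\delta$ is small and $n$ is large.
We can therefore choose $\delta_0<1/3$, depending only on $\varpi$ and $\alpha$, with the following property.
For $\delta\le\delta_0$ and $|J-n|\le3\delta n$, the equation
\begin{align*}
G(r_1b(J))-r_1^2J/2=c_1
\end{align*}
has a solution $b(J)\in[a\sqrt n/2,\,2a\sqrt n]$, and $b'(J)=O(n^{-1/2})$.
We assume $0<\delta\le\delta_0$ from now on.

For $i=2,3$ the number $-2c_i/r_i^2$ is within $o(n)$ of $[n,(1+\delta)n]$. In particular all $c_i\ge-z^2$.
By the intermediate value theorem there is $J^*$, within $o(n)$ of the same interval, such that
\begin{align*}
G(r_3s^*)-r_3^2J^*/2=c_3,\qquad s^*=b(J^*).
\end{align*}
The point $(s^*,J^*)$ is the apex of the wedge. At time $k$ we put
\begin{align*}
Y=\tilde s_k-b(J_k),\qquad D=r_*(J_k-J^*),\qquad
F_i=\frac{\Lambda_k(r_i)-c_i}{r_iG'(r_is^*)}.
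\end{align*}
Then $\tilde s_k-s^*=Y+O(|D|/z)$. Under (\ref{eq:reg}), Theorem 3.1 gives
\begin{align}
\label{eq:F}
\begin{split}
F_1&=\beta Y+o(1),\\
F_2&=Y-D/4+\kappa_n+(1+o(1))\varepsilon_k(r_2)+o(|Y|+|D|),\\
F_3&=Y-D/2+(1+o(1))\varepsilon_k(r_3)+o(|Y|+|D|).
\end{split}
\end{align}
Here $c\le\beta\le C$, and $\beta\to1$ when $|Y|+|D|=o(\sqrt n)$. The number
\begin{align*}
\kappa_n=\frac{G(r_2s^*)-r_2^2J^*/2-c_2}{r_2G'(r_2s^*)}
\end{align*}
depends on the test but not on the sample.

For $0<\iota\le1$, let $E_\iota$ be the event that $\max_iF_i\ge\iota$ and $\min_iF_i\le-\iota$ at every $k\in[n,(1+\delta)n]$.
On $E_\iota$ one of the $\varphi_i$ equals $1$ and another equals $0$. Adding the inequalities (\ref{eq:np}) yields
\begin{align}
\label{eq:lower}
\Delta P(\tau,\varphi)\ge c\,\iota\,n^{-1/2}e^{-z^2}P_0(E_\iota).
\end{align}

To produce $E_\iota$ we let the walk follow a target.
Let $[\,\cdot\,]$ denote truncation to the interval $[-1/r_*,1/r_*]$, and let $k_0=\lfloor(1-\delta)n\rfloor$.
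Suppose that we are given unit vectors $\bar e_k$, matrices $\bar H_k=O(z\sqrt n)$ in $\mathcal H$, and numbers $D_0,\mu=O(\log n)$.
For $k_0\le k\le(1+2\delta)n$, the \textit{target} is the state $(k,y_k,\bar H_k)$ with $y_k=s\bar e_k$, where $s$ solves
\begin{align}
\label{eq:target}
Y=[(D-D_0)/4]-\mu.
\end{align}
The difference of the two sides has slope $1+o(1)$ in $s$ and changes sign on $[a\sqrt n/3,\,3a\sqrt n]$. So there is exactly one solution in this interval.
For $k<k_0$ we put $y_k=(k/k_0)y_{k_0}$.

Suppose that $k\ge k_0$ and $Z_k$ is within $\eta w_k$ of the target, where $w_k\le1/r_*$ and $\eta\le1$.
By (\ref{eq:lip}) and $r_*\omega\to0$, the value of $D$ differs from its target value by $o(w_k)$, and
\begin{align}
\label{eq:tube}
\big|Y-[(D-D_0)/4]+\mu\big|\le2\eta w_k.
\end{align}

\begin{theorem}
If the null point is not $e$-umbilic, then
$\mathcal L_n\ge\exp\{-Cn^{1/4}(\log n)^{1/2}\}$.
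\end{theorem}

\begin{proof}
Put $g=z^4/\sqrt n=\log n$. We first construct the target.

Some entry of $\mathring H$ is linearly independent of $1$ and the components of $U$.
Hence there is a bounded $v$ as in Proposition 2.3 for which $H^0$ is not a multiple of $I$.
Choose orthonormal vectors $e^0,e^1$ with $H^0[e^0,e^1]<0$.
For $q\in\{1,2\}$ we take
\begin{align*}
\bar H_k=kqr_*H^0,\qquad \bar e_k=e^0\cos\psi_k+e^1\sin\psi_k,\qquad |\psi_k|\le1/z.
\end{align*}
Let $H^{0\perp}\ne0$ be the component of $H^0e^0$ orthogonal to $e^0$, and put
\begin{align*}
\zeta=\frac{r_*^4J^{*2}|H^{0\perp}|^2}{2s^*}\asymp g.
\end{align*}
For at least one value of $q$, the number $\kappa'=\kappa_n-q^2\zeta/4$ satisfies $|\kappa'|\ge3\zeta/8$.
We fix this $q$ and set
\begin{align*}
D_0=2q^2\zeta,\qquad \mu=\mathrm{sgn}(\kappa')\,\zeta/8.
\end{align*}

As a function of $(k,s,\psi)$, the quantity $J$ satisfies
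\begin{align*}
\partial_kJ=1+o(1),\qquad \partial_sJ=O(1),\qquad cz\sqrt n\le\partial_\psi J\le Cz\sqrt n.
\end{align*}
The solution $s$ of (\ref{eq:target}) is therefore Lipschitz, with constant $Cr_*$ in $k$ and $Cz^2$ in $\psi$.
If $\psi_k$ is nondecreasing with increments $d_k$, then along the target
\begin{align}
\label{eq:speed}
D_{k+1}-D_k\asymp r_*+z^2d_k,\qquad |y_{k+1}-y_k|\le C(r_*+\sqrt n\,d_k).
\end{align}
Choose $k^*=J^*+O(z\sqrt n)$ so that the target with $\psi=0$ has $|J-J^*|\le2$ at time $k^*$.
With $t=|k-k^*|$, define
\begin{align*}
\psi_k&=\mathrm{sgn}(k-k^*)\,z^{-2}\min\big\{z,\ \sqrt{g^2+r_*zt}-g\big\},\\
w_k&=\min\big\{1/r_*,\ r_*t+\sqrt{g^2+r_*zt}\big\}.
\end{align*}
Thus the score turns slightly near time $k^*$, which carries $J_k$ quickly past the apex.
From (\ref{eq:speed}) we get, for $k\ge k_0$ and with constants independent of $\eta$,
\begin{align}
\label{eq:width}
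w_k\asymp\min\{1/r_*,\ g+|D-D_0|\}.
\end{align}

We next estimate the probability of following the target.
Where $d_k\ne0$ we have $r_*t=O(z)$, so $w_k\asymp\sqrt{g^2+r_*zt}$ and $\sqrt n\,d_k\le C/w_k$.
Also $r_*\le1/w_k$, and the increments of $w_k^2$ are bounded. So (\ref{eq:slow}) holds. Furthermore
\begin{align*}
\sum_kw_k^{-2}\le2nr_*^2+2\sum_{0\le t\le2n}\frac1{g^2+r_*zt}\le2z^2+\frac{C\log n}{r_*z}=O(z^2).
\end{align*}
Let $T$ be the event that $Z_k$ stays within $\eta w_k$ of the target for all $k\le(1+2\delta)n$.
Proposition 2.3 gives $Q_{qr_*}(T)\ge e^{-Cz^2}$. By the Cauchy-Schwarz inequality,
\begin{align*}
P_0(T)\ge Q_{qr_*}(T)^2\,(1+q^2r_*^2E_0v^2)^{-2n}\ge e^{-Cz^2},
\end{align*}
where $C$ depends on $\eta$.
For any given $\eta$, (\ref{eq:bern}) allows us to choose $M$ so large that $\max_k\|W_k\|\le Mz\sqrt n$ on at least half of $T$.

Finally we show that this part of $T$ lies in $E_1$ when $\eta$ is small.
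By (\ref{eq:err2}), $|\varepsilon_k(r_3)|\le Cg$ there, with $C$ independent of $M$ and $\eta$.
Put $D'=D-D_0$ and take a large constant $K$.

Suppose that $|D'|\ge Kg$. For small $\eta$, (\ref{eq:tube}) and (\ref{eq:width}) show that $Y$ has the sign of $D'$ and that $cg\le|Y|\le0.3|D'|$.
By (\ref{eq:F}), $F_1$ and $F_3$ have opposite signs and absolute values at least $cg$.

Suppose that $|D'|<Kg$. Then $k/J^*\to1$, $s_k/s^*\to1$ and $e_k\to e^0$. So (\ref{eq:err2}) gives
\begin{align*}
\varepsilon_k(r_3)=q^2\zeta+o(g),\qquad \varepsilon_k(r_2)=q^2\zeta/4+o(g).
\end{align*}
Up to errors $O(\eta Kg)+o(g)$, (\ref{eq:F}) becomes
\begin{align*}
F_1=D'/4-\mu,\qquad F_2=\kappa'-\mu,\qquad F_3=-D'/4-\mu.
\end{align*}
For small $\eta$, $F_2$ has the sign of $\kappa'$ and one of $F_1,F_3$ has the opposite sign. Both have absolute value at least $\zeta/10$.

Hence $P_0(E_1)\ge e^{-Cz^2}$, and (\ref{eq:lower}) proves the theorem.
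\end{proof}

In the umbilic case some further condition is needed, since the normal location model has no loss at all.
We use the following one.

(iii)\ The sample space has a connected open piece $O$, diffeomorphic to a Euclidean domain, on which $P_0$ has a smooth positive density and $l$ is smooth in $(x,\theta)$.
On $O$ the map $U$ is a submersion and $h$ is not an affine function of $U$.
Some $x_0\in O$ satisfies $U(x_0)=0$ and $h(x_0)<1$.

The last requirement says that the likelihood of $x_0$ has a nondegenerate local maximum at the null point.

\begin{theorem}
If the null point is $e$-umbilic and (iii) holds, then $\mathcal L_n\ge\exp(-Cn^{1/3})$.
\end{theorem}

\begin{proof}
Now $z=n^{1/6}$ and $1/r_*=z^2$. Under (\ref{eq:reg}), $|\varepsilon_k(r_3)|\le C_M$.
We use only $F_1$ and $F_3$, and put
\begin{align*}
\Sigma=F_1+F_3,\qquad V=F_1-F_3.
\end{align*}
The two tests disagree when $|\Sigma|<|V|$.

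We first compute the effect of one or two observations near the apex.
Call a sample \textit{central} if $|s-s^*|\le n^{1/12}$ and $\|W\|\le3Mz\sqrt n$.
Let $\pi_i$ be the probability measure proportional to $e^{W(r_iu)}\varpi(du)$.
The function $W(r_iu)-r_iu\cdot S$ differs from its value at $u=e$ by at most $Cr_i^2\sqrt n\,|u-e|$.
By (\ref{eq:vmf}), the mean of $\pi_i$ is therefore $G'(r_is)e+O(r_i)$, and $\pi_3$ concentrates at $e$.
Also $G'(r_is)/G'(r_is^*)=1+o(r_*)$.

Add $j\in\{1,2\}$ observations from a fixed compact subset of $O$. Let $\hat l,\hat U,\hat h$ be the sums of $l,U,h$ over them.
Then $\Lambda(r_i)$ increases by $\log\int e^{\hat l(r_iu)}\pi_i(du)$.
Expanding this to the second order in $r_i$, we find
\begin{align}
\label{eq:step}
F_1\mapsto F_1+e\cdot\hat U+o(r_*),\qquad
V\mapsto V+\frac{r_*}{2}(j-\hat h+\xi\cdot\hat U)+o(r_*).
\end{align}
Here $\xi$ is a bounded vector determined by the central sample.
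The remainders are uniform in the $C^1$ norm with respect to the added observations.

The map $(x,x')\mapsto(\hat U,\hat h)$ is a submersion at some point of $O\times O$.
Otherwise every pair $x,x'$ would satisfy $dh=\nu\cdot dU$ with a common vector $\nu$. As $dU$ is onto, $\nu$ would be constant, and $h$ would be affine in $U$.
So we can fix a small box $\mathcal O\subset O\times O$ in a coordinate system that includes $(\hat U,\hat h)$.

Suppose that $X_3,\dots,X_k$ form a central sample, and let $(X_1,X_2)$ vary in $\mathcal O$.
By (\ref{eq:step}), $(F_1,V/r_*)$ is a uniformly bi-Lipschitz function of $(e\cdot\hat U,\hat h)$ when the other coordinates are fixed.
For $0<\iota<1$, let $\mathcal N$ be the event that $(X_1,X_2)\in\mathcal O$ and that, at some $k\le2n$, the sample $X_3,\dots,X_k$ is central and $|\Sigma|,|V|\le10\iota$. Then
\begin{align}
\label{eq:anti}
P_0(\mathcal N)\le Cn\,\iota^2/r_*.
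\end{align}

We next build the path in three stages. We take $\eta=10^{-3}$, then $M$ large, and then a constant $A$ much larger than $C_{3M}$ and $\underline w$.

\textit{Approach.}
Use the target with $\bar H_k=0$, a fixed direction and $D_0=\mu=0$.
Along it $J$ increases by $1+o(1)$ per step. Let $k^*$ be a time at which $|J-J^*|\le2$.
Put $k_1=k^*-\lceil A/r_*\rceil$ and $w_k=\min\{1/r_*,\,r_*(k^*-k)\}$.
We require that $(X_1,X_2)\in\mathcal O$, and that $Z_k$ stays within $\eta w_k$ of the target up to time $k_1$.
Condition (\ref{eq:slow}) holds and $\sum w_k^{-2}\le Cz^2$.
By Proposition 2.3 this event has probability at least $e^{-Cz^2}$, with $C$ independent of $A$ and $M$.
By (\ref{eq:bern}) and the choice of $M$, we may also require $\max_{k\le k_1}\|W_k\|\le Mz\sqrt n$.

By (\ref{eq:F}) and (\ref{eq:tube}) we then have $F_1\le-1$ and $F_3\ge1$ on $[k_0,k_1]$.
At time $k_1$ we have $-A\le V\le-A/3$ and $|\Sigma|\le|V|/10$.

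\textit{Passage.}
Until the first time $k_2$ with $V\ge A$, we require each observation to lie in a small neighborhood $O'$ of $x_0$, and we maintain
\begin{align}
\label{eq:inv}
|\Sigma|\le\max(|V|/10,\ \iota).
\end{align}
During $O(1/r_*)$ such steps we have $\|W_k\|\le2Mz\sqrt n$.
As long as $\Sigma$ and $V$ are bounded, (\ref{eq:F}) shows that $Y$, $D$ and $s_k-s^*$ are bounded.
The sample is thus central, with or without $X_1,X_2$.

Take $O'$ small. By (\ref{eq:step}) and $h(x_0)<1$, each step then increases $V$ by an amount in $[\ell,1.1\ell]$, for a fixed $\ell\asymp r_*$.
So this stage does end within $O(1/r_*)$ steps.
The increment of $\Sigma$ is $2e\cdot U+O(r_*)$ in the $C^1$ norm.
Its law, restricted to $O'$, dominates a constant multiple of Lebesgue measure on a fixed interval $[-c_0,c_0]$.

If $|\Sigma|>c_0/2$, we ask the next step to reduce $|\Sigma|$ by an amount between $c_0/4$ and $c_0/2$.
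Otherwise we ask that after the step
\begin{align*}
|\Sigma|\le\min\{c_0/2,\ \max(d/10,\iota)\},\qquad d=|V+1.05\ell|-0.05\ell,
\end{align*}
where $d$ is computed before the step and is a lower bound for the next value of $|V|$.
Both requests preserve (\ref{eq:inv}). Each has conditional probability $p_k\ge c\min\{1,\max(d,\iota)\}$.

The successive values of $V+1.05\ell$ are at least $\ell$ apart. So at most one has absolute value below $\ell/2$.
For each $i\ge1$, at most two have absolute value in $[(i-\frac12)\ell,(i+\frac12)\ell)$.
Along every path meeting the requests we therefore have
\begin{align*}
\prod_kp_k\ge c^{\,k_2-k_1}\,\iota\prod_{i\ge1}\min(1,i\ell/3)^2\ge\iota\,e^{-Cz^2}.
\end{align*}
The indicator of success divided by $\prod_kp_k$ has conditional mean one. Hence the stage succeeds with probability at least $\iota e^{-Cz^2}$.

\textit{Departure.}
At time $k_2$, (\ref{eq:F}) and (\ref{eq:inv}) give $A\le D\le3A$ and $|Y-D/4|\le D/30$.
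Use the target with $\bar H_k=H_{k_2}$, $\bar e_k=e_{k_2}$, $D_0=0$, and $\mu$ equal to the value of $D/4-Y$ at time $k_2$. It starts at the current state.
Take $w_k=\min\{1/r_*,\,A+r_*(k-k_2)\}$.
As in the approach, with conditional probability at least $e^{-Cz^2}$ the walk follows this target up to time $(1+2\delta)n$ with $\|W_k\|\le3Mz\sqrt n$.
Then $F_1\ge1$ and $F_3\le-1$ throughout.

Finally we combine the stages.
They all succeed with probability at least $\iota e^{-C_2z^2}$, where $C_2$ does not depend on $\iota$.
Outside $\mathcal N$, (\ref{eq:inv}) gives $|V|>10\iota$ and $|\Sigma|\le|V|/10$ during the passage, so $E_\iota$ occurs. By (\ref{eq:anti}),
\begin{align*}
P_0(E_\iota)\ge\iota e^{-C_2z^2}-Cn\,\iota^2/r_*.
\end{align*}
Taking $\iota=e^{-2C_2z^2}$ and applying (\ref{eq:lower}) proves the theorem.
\end{proof}

The test of Theorem 4.1 with $z^2=\rho_n$ satisfies $n\le\tau\le n+o(n)$. Together with Theorems 5.1 and 5.2 it gives our main result.

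\begin{theorem}
Let $0<\delta\le\delta_0$. Assume (i) and (ii), and assume (iii) if the null point is $e$-umbilic. Then for all large $n$
\begin{align*}
e^{-C\rho_n}\le\mathcal L_n\le e^{-c\rho_n},
\end{align*}
where $\rho_n=n^{1/3}$ at an $e$-umbilic null point and $\rho_n=n^{1/4}(\log n)^{1/2}$ at any other.
\end{theorem}

\section{Examples}

\subsection{von Mises-Fisher and hyperboloid models}

These are the dual quadric hypersurfaces studied by Kumon, Takemura and Takeuchi (2011).
The observation $x=(x_1,x_\perp)$ lies on the unit sphere or the unit hyperboloid in $\mathbb R^{m+1}$. The concentration $\kappa$ is known, and the null direction is $(1,0)$.
Put $\kappa^\dagger=E_0x_1>0$. In rotationally symmetric coordinates satisfying (\ref{eq:morse}),
\begin{align*}
l(x,\theta)=-\frac{|\theta|^2}{2\kappa^\dagger}x_1+
\sqrt{\frac{\kappa}{\kappa^\dagger}}\,
\sqrt{1\mp\frac{|\theta|^2}{4\kappa\kappa^\dagger}}\ \theta\cdot x_\perp,
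\end{align*}
with the upper sign for the sphere. Near $x_0=(1,0)$ we have
\begin{align*}
U=\sqrt{\kappa/\kappa^\dagger}\,x_\perp,\qquad H=hI,\qquad h=1-\frac{\sqrt{1\mp|x_\perp|^2}}{\kappa^\dagger}.
\end{align*}
Condition (iii) holds, so $-\log\mathcal L_n\asymp n^{1/3}$ in every dimension.
For these models the expected absence of power loss is true to all orders in $1/n$, although within our class of tests the loss is positive for all large $n$.

\subsection{Cauchy model}

In the Cauchy location model, the score at $0$ is $2x/(1+x^2)$ and the observed information is $2(1-x^2)/(1+x^2)^2$.
All derivatives of $l$ are bounded, and (iii) holds with $x_0=0$.
Hence $-\log\mathcal L_n\asymp n^{1/3}$ for both the one-sided and the two-sided problem.
The sample median separates the distant alternatives, so the result extends to all alternatives.

\subsection{Nonlinear normal regression}

Let $X$ be normal in $\mathbb R^3$ with covariance $I$ and mean $(\theta_1,\theta_2,\theta_1^2\pm\theta_2^2)$.
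Writing $x=(x_1,x_2,x_3)$, we have $U=(x_1,x_2)$ and $H=2x_3\,\mathrm{diag}(1,\pm1)$.
The two curvature tensors have the same norm.
Yet $-\log\mathcal L_n$ is of order $n^{1/3}$ for the paraboloid, and of order $n^{1/4}(\log n)^{1/2}$ for the saddle.

\section{Discussion}

Theorem 3.1 explains why umbilicity is not needed for testing at any finite order.
A stopping rule controls one scalar quantity. The scalar that matters here is $J_k$, the observed information in the direction of the score.
To the leading order, the rest of the curvature only shifts the test statistic, by an amount common to all alternatives.
Umbilicity enters through rare samples with a large trace-free curvature. In these, a small turn of the score moves $J_k$ quickly past its critical value.

Several questions remain open.
We have found the order of $\log\mathcal L_n$ but not its constant.
The lower bounds use the restriction $n\le\tau\le(1+\delta)n$, and we make no claim for rules outside this class.
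For umbilic models that fail (iii), such as discrete ones, we have proved only the upper bound.
Finally, with nuisance parameters the size must be controlled along a submanifold, and the corresponding rates are unknown to us.

\end{document}
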